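\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pib}{\pi_{\rm base}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\CST}{C_{\rm ST}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\title{Aligning Frozen LLMs with Polylogarithmically Many Value Functions:\\ A Horizon-Free and Near-Optimal Reweighting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Reweight-then-Optimize (IRO), due to Zhang et al., aligns a frozen language model by reweighting its next-token distribution with a sequence of learned value functions. To certify that some iterate is $\eps$-optimal, their theorem needs $\tilde O(H^2/\eps^2)$ value functions and $\tilde O(H^4C\log|\F|/\eps^4)$ trajectories. Here $H$ is the response length, $C$ is the concentrability coefficient, and $\F$ is the value function class. We introduce Capped IRO, which changes the reweighting rule and the regression loss, and we analyze it under the same two assumptions. Its last iterate is $\eps$-optimal after $O(\log(C/\eps)\log(1/\eps))$ value functions and $\tilde O(C\log|\F|/\eps)$ on-policy trajectories. Neither quantity depends on $H$.

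We prove that this sample complexity is optimal up to logarithmic factors, even among algorithms that query the reward at arbitrary points. One parameter choice, made without knowing $C$, competes with every covered policy, and it is also near-optimal when coverage is measured on average. In particular, after training on $n$ trajectories, a single guided generation is within $\tilde O(N\log|\F|/n)$ of Best-of-$N$ for all $N$ simultaneously.
\end{abstract}

\section{Introduction}

A large language model (LLM) with frozen weights can still be steered toward a reward. Best-of-$N$ (BoN) sampling does so by generating $N$ responses for every prompt. Value-guided decoding \cite{mudgal,qsharp} moves this cost to training: it learns to predict the reward from a prefix and uses the prediction to reweight each token.

One round of reweighting by the value function of the base model does not, in general, give an optimal policy. Zhang et al.\ \cite{iro} therefore proposed Iterative Reweight-then-Optimize (IRO), which trains a new value function on the output of each round. Their main theorem states that after $T$ rounds of $m$ trajectories, with probability $1-\delta$, some iterate $\hat\pi_{t_0}$ satisfies
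\begin{equation}\label{eq:old}
J(\pi^*)-J(\hat\pi_{t_0})\lesssim \rmax H\sqrt{\frac{\log T\,\log \CST}{T}}+\rmax H\sqrt{\frac{\CST\log(T|\F|/\delta)}{m}} .
\end{equation}
Here $J$ is the expected reward, $H$ is the response length, $\F$ is the value function class, and $\CST$ measures how well the base model covers the optimal policy $\pi^*$. Every round adds a value function that has to be evaluated at every generated token, so $T$ is also a test-time cost. For $\CST\ge2$, the bound \eqref{eq:old} says nothing until $T$ is of order $H^2$.

Later work on post-training gives polynomial guarantees for on-policy methods that treat a whole response as one action \cite{collapse}. It also gives horizon-free rates for linear models with a margin and a unique correct response \cite{barrier}. Neither result covers token-level guidance by general value functions. Appendix~\ref{app:related} discusses these and other works.

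\textbf{Research Question, Proposed Work and Contributions.} We study the following question.
\begin{center}
\fbox{\parbox{0.92\linewidth}{\centering How many value functions and how many trajectories does it take to make a single guided generation from a frozen LLM near-optimal?}}
\end{center}
We answer it with \emph{Capped IRO}. Like IRO, it samples from the current policy, fits one value function per round, and reweights the frozen model token by token. Its weights are linear in the value function, and they are capped so that no round more than doubles the probability of any response. Our contributions are as follows; see also Table~\ref{tab}.

\noindent\textbf{(1)} We replace \eqref{eq:old} by a last-iterate bound that does not involve $H$. Polylogarithmically many value functions suffice, and the statistical error decays as $1/m$ instead of $1/\sqrt m$ (Theorem~\ref{thm:main}). If the Monte Carlo regression of IRO is kept and only the reweighting is changed, polylogarithmically many value functions still suffice, and the factor $H$ in the statistical error becomes $\sqrt H$ (Theorem~\ref{thm:mc}).

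\noindent\textbf{(2)} We prove a lower bound that matches our sample complexity up to logarithmic factors, for both worst-case and average coverage (Theorem~\ref{thm:lower}).

\noindent\textbf{(3)} Our guarantee holds against all policies simultaneously. This gives a comparison with BoN that applies to learned value functions and to any base model (Proposition~\ref{prop:bon}).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Value functions & Total trajectories & Iterate\\
\midrule
IRO \cite[Theorem 1]{iro} & $\tilde O(H^2/\eps^2)$ & $\tilde O(H^4\CST\log|\F|/\eps^4)$ & best\\
Theorem~\ref{thm:mc} & $O(\log\frac{\CST}{\eps}\log\frac1\eps)$ & $\tilde O(H\CST\log|\F|/\eps^2)$ & last\\
Theorem~\ref{thm:main} & $O(\log\frac{\CST}{\eps}\log\frac1\eps)$ & $\tilde O(\CST\log|\F|/\eps)$ & last\\
Lower bound (Theorem~\ref{thm:lower}) & & $\tilde\Omega(\CST\log|\F|/\eps)$ & \\
\bottomrule
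\end{tabular}
\caption{Cost of reaching suboptimality $\eps\rmax$. In the last three rows, the hidden logarithms involve neither $H$ nor the vocabulary size.}
\label{tab}
\end{table}

\section{Preliminaries and Problem Formulation}

\subsection{Notations and Preliminaries}

\textbf{Token-level MDP.} We use the model of \cite{iro}. A prompt $x$ is drawn from a distribution $\mu$ on a countable set. A response $y=(a_1,\dots,a_H)$ consists of tokens from a finite vocabulary $\mathcal A$, with shorter responses padded. The state at step $h$ is the prefix $s_h=[x,a_{1:h-1}]$, so that $s_{h+1}=[s_h,a_h]$. A trajectory $\tau=(x,y)$ receives a deterministic outcome reward $r(\tau)\in[0,\rmax]$.

For a policy $\pi$, write $\pi(y|x)=\prod_h\pi(a_h|s_h)$ and $J(\pi)=\E_\pi[r(\tau)]$, and let $\pi^*$ maximize $J$. Let $V^\pi(s)$ and $Q^\pi(s,a)$ be the expected rewards when $\pi$ continues from $s$ and from $[s,a]$, respectively. Since the transitions are deterministic, every trajectory satisfies
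\begin{equation}\label{eq:bellman}
Q^\pi(s_h,a_h)=\sum_{a}\pi(a|s_{h+1})Q^\pi(s_{h+1},a)\quad(h<H),\qquad Q^\pi(s_H,a_H)=r(\tau).
\end{equation}
We write $z_+=\max\{z,0\}$, $z_-=(-z)_+$, and $\clip_I$ for the projection onto an interval $I$. Logarithms are natural unless a base is shown.

\textbf{Coverage.} The worst-case and average coverage coefficients of a policy $\pi$ are
\[
C_\pi=\sup_{x,y:\ \mu(x)\pi(y|x)>0}\frac{\pi(y|x)}{\pib(y|x)},\qquad \bar C_\pi=\E_\pi\Big[\frac{\pi(y|x)}{\pib(y|x)}\Big].
\]
They satisfy $1\le\bar C_\pi\le C_\pi\le\infty$.

\subsection{Policy Optimization via Exponential Reweighting}

IRO starts at $\hat\pi_0=\pib$. In round $t$ it draws a dataset $\mathcal D_t$ of $m$ trajectories from $\hat\pi_t$ and, in $Q$-function notation, fits
\begin{equation}\label{eq:mc}
f_t\in\arg\min_{f\in\F}\ \sum_{\tau\in\mathcal D_t}\sum_{h=1}^H\big(f(s_h,a_h)-r(\tau)\big)^2 .
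\end{equation}
It then sets $\hat\pi_{t+1}(a|s)\propto\hat\pi_t(a|s)\exp(f_t(s,a)/\beta_t)$. The bound \eqref{eq:old} is stated for $\beta_t=\sqrt{t+1}/\omega$, where $\omega^2=2\log\CST/(\rmax^2\log T)$.

For this algorithm the dependence on $T$ cannot be improved. Take $H=1$, a uniform base policy on two tokens, $\F=\{r\}$, and rewards $0$ and $g=1/(2\omega\sqrt T)$. Since $\sum_{t<T}1/\beta_t\le1/g$, every iterate gives the worse token probability at least $1/(1+e)$. Its suboptimality is therefore $\Omega(\rmax\sqrt{\log T/T})$.

A faster rate needs much larger steps. With exponential weights, a large step can move almost all the probability onto a rare token whose value was overestimated. The update in the next section rules this out.

\section{The Proposed Algorithm}\label{sec:alg}

\textbf{Value Function Estimation.} In round $t$, write $\bar f(s)=\sum_a\hat\pi_t(a|s)f(s,a)$. The Bellman residuals of $f$ along a trajectory are
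\[
\Delta_h=f(s_h,a_h)-\bar f(s_{h+1})\quad(h<H),\qquad \Delta_H=f(s_H,a_H)-r(\tau).
\]
We fit
\begin{equation}\label{eq:br}
f_t\in\arg\min_{f\in\F}\sum_{\tau\in\mathcal D_t}\ell_t(f;\tau),\qquad \ell_t(f;\tau)=\min\Big\{1,\ \frac1{\rmax}\sum_{h=1}^H|\Delta_h|\Big\}.
\end{equation}
By \eqref{eq:bellman}, $Q^{\hat\pi_t}$ has zero loss on every trajectory. Hence, if $Q^{\hat\pi_t}\in\F$, any minimizer of the ordinary least-squares objective $\sum_\tau\sum_h\Delta_h^2$ also solves \eqref{eq:br}.

\textbf{Data generation and reweighting.} Round $t$ assigns a weight $w_t(s)\in[0,2]$ to every prefix, starting from $w_t(s_1)=1$. Given $w_t(s)$, define
\begin{equation}\label{eq:w}
w_t([s,a])=\clip_{[0,2]}\Big(\frac{f_t(s,a)-\nu}{\beta_t}\Big),\qquad\text{where $\nu$ solves}\qquad \sum_a\hat\pi_t(a|s)\,w_t([s,a])=w_t(s).
\end{equation}
The sum is continuous and nonincreasing in $\nu$. For $f_t$ with values in $[0,\rmax]$, it equals $2$ at $\nu=-2\beta_t$ and $0$ at $\nu=\rmax$. So this interval contains a solution, and we take the smallest one. The new policy is
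\begin{equation}\label{eq:update}
\hat\pi_{t+1}(a|s)=\hat\pi_t(a|s)\,\frac{w_t([s,a])}{w_t(s)},
\end{equation}
with $\hat\pi_{t+1}(\cdot|s)=\hat\pi_t(\cdot|s)$ if $w_t(s)=0$. The ratios telescope, and a weight that reaches zero stays zero $\hat\pi_t$-almost surely. Therefore
\begin{equation}\label{eq:density}
\hat\pi_{t+1}(y|x)=w_t([x,y])\,\hat\pi_t(y|x)\le2\,\hat\pi_t(y|x),
\end{equation}
however long the response and however inaccurate $f_t$. This lets us increase the step size $1/\beta_t$ geometrically. For an integer parameter $k\ge1$, we use
\begin{equation}\label{eq:beta}
\beta_t=16\,\rmax\, e^{-t/(33k)} .
\end{equation}

\begin{algorithm}[h]
\caption{Capped IRO}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} base policy $\pib$, reward $r$, class $\F$, positive integers $k,T,m$.
\STATE Set $\hat\pi_0=\pib$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $m$ fresh prompts from $\mu$ and one response to each from $\hat\pi_t$ (Algorithm~\ref{alg:2}). Score them to form $\mathcal D_t$.
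\STATE Fit $f_t$ by \eqref{eq:br}, and define $\hat\pi_{t+1}$ by \eqref{eq:w}, \eqref{eq:update} and \eqref{eq:beta}.
\ENDFOR
\STATE \textbf{Return} $\hat\pi_T$, stored as $(f_0,\dots,f_{T-1})$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Guided generation from $\hat\pi_t$}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} prompt $x$, base policy $\pib$, value functions $f_0,\dots,f_{t-1}$.
\STATE Set $s_1=x$ and $w_i(s_1)=1$ for $i<t$.
\FOR{$h=1,\dots,H$}
\STATE Query $\hat\pi_0(\cdot|s_h)=\pib(\cdot|s_h)$.
\STATE For $i=0,\dots,t-1$, compute $w_i([s_h,\cdot])$ and $\hat\pi_{i+1}(\cdot|s_h)$ from \eqref{eq:w} and \eqref{eq:update}.
\STATE Sample $a_h\sim\hat\pi_t(\cdot|s_h)$, set $s_{h+1}=[s_h,a_h]$, and keep the $t$ numbers $w_i(s_{h+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg:2} samples exactly from $\hat\pi_t$ in one left-to-right pass, with no rollouts and no reward queries. At each token it uses the base next-token distribution, the vectors $f_i(s_h,\cdot)$, and $t$ one-dimensional root searches. The exponential update analyzed in \cite[Theorem 1]{iro} needs the same access to the models. Like that theorem, our results do not cover the beam search approximation used in the experiments of \cite{iro}.
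\end{remark}

\section{Theoretical Analysis}

We first bound the suboptimality of Capped IRO. We then compare its cost with BoN and show that its sample complexity is nearly optimal. Throughout, $\delta\in(0,1)$ and $\Lambda=\log(2T|\F|/\delta)$.

\subsection{Performance Analysis of Capped IRO}

We use the two assumptions of \cite{iro}. As there, the first refers to the iterates of the algorithm being run.

\begin{assumption}[Bounded, realizable class]\label{as:1}
The class $\F$ is finite, its members take values in $[0,\rmax]$, and $Q^{\hat\pi_t}\in\F$ for $0\le t<T$.
\end{assumption}

\begin{assumption}[Concentrability]\label{as:2}
The state-action visitation measures satisfy $d_h^{\pi^*}(s,a)\le\CST\, d_h^{\pib}(s,a)$ for all $h,s,a$.
\end{assumption}

Since $d_H^\pi(s_H,a_H)=\mu(x)\pi(y|x)$, Assumption~\ref{as:2} gives $C_{\pi^*}\le\CST$. We need it only to specialize the following theorem to $\pi=\pi^*$.

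\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:1} holds, and run Algorithm~\ref{alg:1} with any $k,T,m\ge1$. With probability at least $1-\delta$, every policy $\pi$ satisfies
\begin{equation}\label{eq:main}
J(\pi)-J(\hat\pi_T)\le\rmax\Big(2e^{-T/(33k)}+\min\Big\{C_\pi\gamma,\ 2\sqrt{\bar C_\pi\gamma}\Big\}\Big),\qquad \gamma=3\cdot2^{-k}+\frac{72\,T\Lambda}{m}.
\end{equation}
\end{theorem}

Making each of the three terms in $2e^{-T/(33k)}+\CST\gamma$ at most $\eps/3$ gives the following.

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\eps\in(0,1/2)$. Choose
\[
k=\lceil\log_2(9\CST/\eps)\rceil,\qquad T=\lceil33k\log(6/\eps)\rceil,\qquad m=\lceil216\,\CST T\Lambda/\eps\rceil .
\]
Then $J(\pi^*)-J(\hat\pi_T)\le\eps\rmax$ with probability at least $1-\delta$. The total number of trajectories is
\[
mT=O\Big(\frac{\CST\,\Lambda}{\eps}\,\log^2\frac{\CST}{\eps}\,\log^2\frac1\eps\Big).
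\]
\end{corollary}

It is not necessary to know $\CST$. For $m\ge2$, the choice
\begin{equation}\label{eq:free}
k=\lceil\log_2m\rceil,\qquad T=\lceil33k\log m\rceil
\end{equation}
gives $2e^{-T/(33k)}\le2/m$ and $\gamma\le75T\Lambda/m$. Thus $O(\log^2m)$ value functions serve every comparator. With this choice, suboptimality $\eps\rmax$ is reached after
\[
\tilde O\Big(\min\Big\{\frac{C_{\pi^*}}{\eps},\frac{\bar C_{\pi^*}}{\eps^2}\Big\}\log\frac{|\F|}{\delta}\Big)
\]
trajectories. If $\pi^*$ is $\pib$ conditioned on the optimal responses, then $\bar C_{\pi^*}$ is the response coverage of \cite{collapse}.

The next theorem isolates the effect of the new reweighting rule.

\begin{theorem}\label{thm:mc}
Suppose Assumption~\ref{as:1} holds, and run Algorithm~\ref{alg:1} with the Monte Carlo regression \eqref{eq:mc} in place of \eqref{eq:br}. With probability at least $1-\delta$, every policy $\pi$ satisfies
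\[
J(\pi)-J(\hat\pi_T)\le\rmax\Big(2e^{-T/(33k)}+3C_\pi2^{-k}+14\,T\sqrt{\frac{C_\pi H\Lambda}{m}}\Big).
\]
\end{theorem}

The proofs, in Appendix~\ref{app:main}, do not sum errors over tokens. On each prompt, the centered values of $f_t$ form a martingale, and the weights $w_t$ form a bounded martingale that tracks it. Lemma~\ref{lem:mart} controls the cumulative effect of clipping with no dependence on $H$. We then fix a target reward $\theta$ and follow a potential that counts the reward above $\theta$ and penalizes responses well below $\theta$. The tolerated shortfall shrinks in proportion to $\beta_t$. By Lemma~\ref{lem:step}, while the policy is below the target and the potential is nonnegative, each reweighting pays for the next reduction of this tolerance, up to a loss of order $2^{-k}$. Estimation errors enter only under the policy that generated the data.

\begin{remark}
The proof of \eqref{eq:old} in \cite{iro} uses the regression guarantee under the base distribution, although the data of round $t$ come from $\hat\pi_t$. In the analysis that it adapts \cite{drpo}, this step is justified by resetting to states of the base policy. We take \eqref{eq:old} at face value in our comparisons and do not use it in our proofs.
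\end{remark}

\begin{remark}\label{rem:app}
Exact realizability can be dropped. Let $\eps_{\rm app}=\max_{t<T}\min_{f\in\F}\E_{\hat\pi_t}[\ell_t(f;\tau)]$. For any finite class with values in $[0,\rmax]$, we prove \eqref{eq:main} with $54T\eps_{\rm app}$ added to $\gamma$. If $\F$ is a sup-norm $(\alpha\rmax)$-net of an infinite realizable class, then $\eps_{\rm app}\le2H\alpha$. So for infinite classes, $H$ enters only through the scale of the net.
\end{remark}

\subsection{Cost and Sample Efficiency Analysis}

Let $\pi_{{\rm BoN}(N)}$ be the law of the highest-reward response among $N$ independent draws from $\pib$. The comparison with BoN in \cite[Proposition 1]{iro} assumes that the learned value functions approximate the optimal one, and its derivation samples tokens uniformly. The following comparison needs neither condition.

\begin{proposition}\label{prop:bon}
Suppose Assumption~\ref{as:1} holds, and choose $k,T$ by \eqref{eq:free}. With probability at least $1-\delta$, for every $N\ge1$,
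\[
J(\hat\pi_T)\ge J(\pi_{{\rm BoN}(N)})-77\,\rmax\,\frac{NT\Lambda}{m}.
\]
\end{proposition}

At test time, BoN generates $NH$ tokens and makes $N$ reward queries. Capped IRO generates $H$ tokens and computes $HT=O(H\log^2m)$ value vectors.

Our last result shows that the training cost is nearly optimal. Consider any randomized algorithm that knows $\mu$, $\pib$ and $\F$, evaluates $r$ on at most $n$ adaptively chosen prompt-response pairs, and then outputs a policy that makes no further reward queries.

\begin{theorem}\label{thm:lower}
Let $A\ge4$ and $K,D,H\ge1$ be integers. There exist $\mu$, $\pib$, a class $\F$ with values in $[0,\rmax]$ and $\log|\F|=D\log(KA)$, and a family of rewards with the following properties.
\begin{enumerate}
\item For each reward in the family, $Q^\pi\in\F$ for all $\pi$. Moreover, some optimal policy $\pi^*$ satisfies Assumption~\ref{as:2} with $\CST=A$ and has $\bar C_{\pi^*}\le1+A/K$.
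\item For every algorithm with $n\le DKA/16$, there is a reward in the family on which its output $\hat\pi$ satisfies $\E[J(\pi^*)-J(\hat\pi)]\ge\rmax/(4K)$.
\end{enumerate}
\end{theorem}

Take $K$ of order $1/\eps$, and either $A=\CST$ or $A$ of order $K\bar C_{\pi^*}$ with $\bar C_{\pi^*}\ge2$. This gives the respective lower bounds
\[
\Omega\Big(\frac{\CST\log|\F|}{\eps\log(\CST/\eps)}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{\bar C_{\pi^*}\log|\F|}{\eps^2\log(\bar C_{\pi^*}/\eps)}\Big)
\]
in the regime $|\F|\ge KA$. Both branches of \eqref{eq:main} are therefore optimal up to logarithmic factors.

\section{Conclusion}

Under realizability and concentrability, polylogarithmically many value functions suffice to align a frozen LLM, with a sample complexity that is independent of the response length and optimal up to logarithmic factors. Our results concern a modified IRO update. They use deterministic transitions and assume that the regression problems are solved exactly, and we have not tested the method empirically. We do not know whether $O(\log(\CST/\eps))$ value functions suffice, or whether the logarithmic gap in the sample complexity can be closed.

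\begin{thebibliography}{99}
\bibitem{baird} L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
\bibitem{bk1} A. Barua and S. Khodadadian. Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes. arXiv:2607.22982, 2026.
\bibitem{bk2} A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
\bibitem{burk} D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. Annals of Probability, 1984.
\bibitem{drpo} J. D. Chang, W. Zhan, O. Oertell, K. Brantley, D. Misra, J. D. Lee, and W. Sun. Dataset reset policy optimization for RLHF. arXiv:2404.08495, 2024.
\bibitem{dh} P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. Neural Computation, 1997.
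\bibitem{itp} A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, and D. J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.
\bibitem{collapse} A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
\bibitem{jpr} E. Johnson, C. Pike-Burke, and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. NeurIPS, 2023.
\bibitem{epic} C. Li et al. EPIC: Rethinking trust regions for autoregressive LLM policies via exact-KL prefix importance-ratio clipping. arXiv:2610.29999, 2026.
\bibitem{barrier} A. Mousavi-Hosseini and M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
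\bibitem{mudgal} S. Mudgal et al. Controlled decoding from language models. ICML, 2024.
\bibitem{dae} H.-R. Pan, N. G\"urtler, A. Neitz, and B. Sch\"olkopf. Direct advantage estimation. NeurIPS, 2022.
\bibitem{rwr} J. Peters and S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. ICML, 2007.
\bibitem{ru} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. Journal of Risk, 2000.
\bibitem{ppo} J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
\bibitem{bond} P. G. Sessa et al. BOND: Aligning LLMs with Best-of-N distillation. arXiv:2407.14622, 2024.
\bibitem{svv} D. \v{S}tefankovi\v{c}, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. Journal of the ACM, 2009.
\bibitem{xiao} L. Xiao. On the convergence rates of policy gradient methods. JMLR, 2022.
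\bibitem{wind} T. Yang et al. Faster WIND: Accelerating iterative Best-of-$N$ distillation for LLM alignment. arXiv:2410.20727, 2024.
\bibitem{tbrm} Y. Yuan, F. Chen, Z. Jia, A. Rakhlin, and T. Xie. Trajectory Bellman residual minimization: A simple value-based method for LLM reasoning. 2025.
\bibitem{iro} X. Zhang, C. Li, S. Zeng, J. Li, Z. Wang, K. Lin, S. Lu, A. Garcia, and M. Hong. Aligning frozen LLMs by reinforcement learning: An iterative reweight-then-optimize approach. arXiv:2506.17828, 2025.
\bibitem{qsharp} J. P. Zhou, K. Wang, J. Chang, Z. Gao, N. Kallus, K. Q. Weinberger, K. Brantley, and W. Sun. $Q\sharp$: Provably optimal distributional RL for LLM post-training. arXiv:2502.20548, 2025.
\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

\subsection{Policy Optimization under Coverage}
The closest results are the IRO theorem \cite{iro} and the analysis of DR-PO by Chang et al.\ \cite{drpo}. DR-PO competes with any covered policy and allows stochastic transitions. It uses resets, $\tilde O(H^3/\eps^2)$ rounds, and $\tilde O(H^2\CST\log|\F|/\eps^2)$ rollouts per round.

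Huang et al.\ \cite{collapse} show that REINFORCE can lose coverage of the optimal responses, and that on-policy methods of mirror descent type avoid this failure. For softmax linear policies in a contextual bandit, they bound samples and gradient steps polynomially in the response coverage and $1/\eps$. We do not count gradient steps.

Mousavi-Hosseini and Erdogdu \cite{barrier} obtain a horizon-free rate of order coverage$/\eps$ for linear autoregressive models with a margin, binary rewards and a unique correct response. With several queries per prompt, they reduce the product of coverage and $1/\eps$ to a sum. Theorem~\ref{thm:main} obtains the product rate for arbitrary bounded rewards and general value classes. Theorem~\ref{thm:lower} shows that the sum is unattainable in this generality.

Increasing step sizes are known to give linear convergence of exact policy mirror descent, at rates that depend on the horizon \cite{xiao,jpr,bk1}. See \cite{bk2} for sample complexity in tabular MDPs.

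\subsection{Test-time Alignment}
Controlled decoding \cite{mudgal} reweights a frozen model once. $Q\sharp$ \cite{qsharp} learns the reward distribution of the base model in order to solve a KL-regularized problem. Our class $\F$ only has to represent expected rewards. Huang et al.\ \cite{itp} analyze BoN under an imperfect reward model and propose a $\chi^2$-regularized alternative, implemented by rejection sampling of whole responses. BOND \cite{bond} and WIND \cite{wind} distill iterated BoN into the model weights.

\subsection{Origins of the Techniques}
Weights that are linear in the reward go back to \cite{dh,rwr}. The truncated linear form with a normalizing threshold in \eqref{eq:w} appears at the level of responses in \cite{itp}. Clipping of likelihood ratios is familiar from PPO \cite{ppo} and has also been applied to prefix ratios \cite{epic}. Slow geometric cooling is standard in simulated annealing; see \cite{svv}.

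Bellman residual minimization with deterministic transitions is classical \cite{baird} and has been used for LLMs \cite{tbrm}. Comparing the return with a sum of policy-centered values is the idea behind direct advantage estimation \cite{dae}. The passage from an expected excess reward to all covered comparators is the duality for conditional value-at-risk \cite{ru}. Lemma~\ref{lem:mart} is proved by the special function method of Burkholder \cite{burk}. We have not found the recursion \eqref{eq:w}, the inequality of Lemma~\ref{lem:mart}, or the potential argument of Lemma~\ref{lem:step} in earlier work.

\section{Proofs of the Efficiency Results}

By rescaling, we take $\rmax=1$ in all proofs.

\subsection{Proof of Proposition~\ref{prop:bon}}
By the chain rule, every conditional law on responses is generated by a policy. BoN can return $y$ only if one of its $N$ draws equals $y$, so $C_{\pi_{{\rm BoN}(N)}}\le N$. With the choice \eqref{eq:free}, Theorem~\ref{thm:main} bounds the gap by $2/m+75NT\Lambda/m\le77NT\Lambda/m$. \qed

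\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Construction.} Let $\mu$ be uniform on the prompts $(i,j)\in[D]\times[K]$, and let $\pib$ be uniform on the vocabulary $[A]$. A parameter $z=(z_1,\dots,z_D)$ selects one cell $z_i=(j_i,u_i)\in[K]\times[A]$ for each group $i$. Define
\[
r_z((i,j),y)=\mathbf 1\{(j,a_1)=z_i\}.
\]
The reward is determined by the prompt and the first token. Hence $Q^\pi$ is one function $f_z$, the same for all $\pi$. Let $\F=\{f_z\}$, so that $|\F|=(KA)^D$.

Let $\pi^*$ choose the first token $u_i$ on the prompt $(i,j_i)$ and follow $\pib$ everywhere else. It is optimal, with $J(\pi^*)=1/K$. It satisfies Assumption~\ref{as:2} with $\CST=A$, and $\bar C_{\pi^*}=1-1/K+A/K$.

\textbf{Lower bound.} Draw $z$ uniformly. A query $((i,j),y)$ tests the cell $(j,a_1)$ of group $i$. Let $n_i$ be the number of queries to group $i$, and let $B_i$ be the event that one of them tests $z_i$.

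Condition on the randomness of the algorithm and on $(z_{i'})_{i'\ne i}$. Consider the reference run in which all queries to group $i$ are answered by $0$. This run does not depend on $z_i$, and the true run agrees with it until $z_i$ is tested. With probability at most $1/4$, the cell $z_i$ is among the first $\lfloor KA/4\rfloor$ cells of group $i$ tested in the reference run. If it is not among them and $B_i$ occurs, then $n_i>KA/4$. Removing the conditioning and applying Markov's inequality,
\[
\Prob(B_i)\le\frac14+\frac{4\,\E[n_i]}{KA}.
\]
Outside $B_i$, the output $\hat\pi$ equals the output $\pi^0$ of the reference run. Since $\pi^0$ is independent of $z_i$, we have $\E[\pi^0(u_i|(i,j_i))]=1/A$. Therefore
\[
\E[J(\hat\pi)]=\frac1{DK}\sum_{i=1}^D\E\big[\hat\pi(u_i|(i,j_i))\big]\le\frac1K\Big(\frac14+\frac{4n}{DKA}+\frac1A\Big)\le\frac3{4K}.
\]
Thus some $z$ has expected suboptimality at least $1/(4K)$. \qed

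\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:mc}}\label{app:main}

We first prove a deterministic bound for each prompt, valid for arbitrary $f_0,\dots,f_{T-1}$ with values in $[0,1]$. We then insert the regression guarantees. The lemmas used here are proved in Appendices~\ref{app:aux} and~\ref{app:tech}.

\subsection{A Bound for a Single Prompt}

Fix a prompt $x$. Let $\E_t$ and $\Prob_t$ refer to $y\sim\hat\pi_t(\cdot|x)$, and put $V_t=\E_t[r]$. For round $t$ and $0\le h\le H$, define
\begin{equation}\label{eq:MW}
M^t_h=\bar f_t(s_1)+\sum_{j=1}^h\big(f_t(s_j,a_j)-\bar f_t(s_j)\big),\qquad W^t_h=w_t(s_{h+1}).
\end{equation}
Under $\Prob_t$, both are martingales in the filtration generated by the tokens. For $W^t$ this is the constraint in \eqref{eq:w}. If $f_t=Q^{\hat\pi_t}$, then $M^t_H=r$ by \eqref{eq:bellman}.

We measure the error of a general $f_t$ using a tolerance $\xi\ge0$ and a stopping time $\sigma_t\le H$. Both are used only in the analysis. Put
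\begin{equation}\label{eq:err}
e_t=\E_t\big[(|r-M^t_{\sigma_t}|-\xi)_+\big]+\Prob_t(\sigma_t<H),\qquad \mathcal E=3\sum_{t=0}^{T-1}e_t .
\end{equation}
Let $b_t=\beta_t/8=2e^{-t/(33k)}$ for $0\le t\le T$. For $b>0$, define
\begin{equation}\label{eq:psi}
\psi_b(u)=u_+-\int_0^{u_-}\min\{z/b,1\}^k\,dz .
\end{equation}
This function is nondecreasing and $1$-Lipschitz, and it satisfies $u\le\psi_b(u)\le u+b$.

\begin{proposition}\label{prop:core}
For every prompt, every $\xi\ge0$, and all stopping times $\sigma_t\le H$,
\[
\E_0\big[(r-V_T-b_T-2T\xi-\mathcal E)_+\big]\le\mathcal E+3\cdot2^{-k}.
\]
\end{proposition}

\begin{proof}
Let $\theta$ be any number such that
\begin{equation}\label{eq:theta}
\E_0[(r-\theta)_+]\ge\mathcal E+3\cdot2^{-k}.
\end{equation}
We show that $V_T\ge\theta-b_T-2T\xi-\mathcal E$. It follows that \eqref{eq:theta} fails for every $\theta>V_T+b_T+2T\xi+\mathcal E$, and the proposition follows by continuity in $\theta$. Note that \eqref{eq:theta} forces $\theta<1$. Put $\theta_t=\theta-2t\xi$.

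\textbf{Case 1: $M^t_0>\theta_t-\xi$ for some $t<T$.} By Lemma~\ref{lem:transfer}(c), $V_{t+1}\ge\theta_{t+1}-2e_t$. By the same lemma, each later round $i$ decreases the value by at most $2\xi+3e_i$. Hence $V_T\ge\theta_T-\mathcal E$.

\textbf{Case 2: $M^t_0\le\theta_t-\xi$ for all $t<T$.} Define
\[
S_t=\E_t[\psi_{b_t}(r-\theta_t)],\qquad \lambda_t=\frac{b_t2^{-k}}{32(k+1)} .
\]
We prove by induction on $t$ that
\begin{equation}\label{eq:inv}
S_t\ge\sum_{i=t}^{T-1}(3e_i+\lambda_i)\qquad(0\le t\le T).
\end{equation}
We have $\sum_tb_t\le2/(1-e^{-1/(33k)})\le2(33k+1)$, so $\sum_t\lambda_t\le\frac{66}{32}2^{-k}$. Since $b_0=2$ and $r-\theta\ge-1$,
\[
S_0\ge\E_0[(r-\theta)_+]-\int_0^1(z/2)^k\,dz\ge\mathcal E+\tfrac52\,2^{-k}.
\]
This proves \eqref{eq:inv} for $t=0$.

Assume \eqref{eq:inv} for some $t<T$, and put $\vartheta=\theta_t-\xi$. Lemma~\ref{lem:transfer}(a) with $\Phi(z)=\psi_{b_t}(z-\theta_t)$ gives
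\[
\E_t[\psi_{b_t}(M^t_{\sigma_t}-\vartheta)]\ge S_t-e_t\ge0 .
\]
Since also $M_0^t\le\vartheta$, Lemma~\ref{lem:step} applies and gives
\[
\E_t[W^t_{\sigma_t}\psi_{b_{t+1}}(M^t_{\sigma_t}-\vartheta)]\ge S_t-e_t-\lambda_t .
\]
Now apply Lemma~\ref{lem:transfer}(b) with $\Phi(z)=\psi_{b_{t+1}}(z-\vartheta)$. Because $\vartheta-\xi=\theta_{t+1}$, we obtain $S_{t+1}\ge S_t-3e_t-\lambda_t$. This completes the induction.

Finally, $0\le S_T\le V_T-\theta_T+b_T$. So in both cases $V_T\ge\theta-b_T-2T\xi-\mathcal E$.
\end{proof}

We now show the dependence on the prompt in the notation. Put $\bar{\mathcal E}=\E_{x\sim\mu}[\mathcal E(x)]$ and
\[
G(x,y)=\big(r(x,y)-V_T(x)-b_T-2T\xi-\mathcal E(x)\big)_+\in[0,1].
\]
The definition of $G$ and Proposition~\ref{prop:core} give, for every policy $\pi$,
\begin{equation}\label{eq:decomp}
J(\pi)-J(\hat\pi_T)\le b_T+2T\xi+\bar{\mathcal E}+\E_\pi[G],\qquad \E_{\pib}[G]\le\bar{\mathcal E}+3\cdot2^{-k}.
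\end{equation}
Whenever the corresponding coefficient is finite, a change of measure gives
\begin{equation}\label{eq:com}
\E_\pi[G]\le C_\pi\E_{\pib}[G],\qquad \E_\pi[G]\le\sqrt{\bar C_\pi\,\E_{\pib}[G]} .
\end{equation}
The second inequality uses Cauchy--Schwarz and $G^2\le G$.

\subsection{Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:app}}

\textbf{Bounding the errors $e_t$.} Take $\xi=0$. Fix a round $t$, and let $\Delta_h$ be the residuals of $f_t$. Let $\sigma_t$ be the first $h$ with $\sum_{j\le h}|\Delta_j|\ge1$, or $H$ if there is none. This is a stopping time, because $\Delta_h$ is determined by $x$ and $a_{1:h}$. Rearranging \eqref{eq:MW},
\[
M^t_h=f_t(s_h,a_h)+\sum_{j<h}\Delta_j\quad(1\le h\le H),\qquad M^t_H=r+\sum_{j\le H}\Delta_j .
\]
If $\ell_t(f_t;\tau)<1$, then $\sigma_t=H$ and $|r-M^t_H|\le\ell_t(f_t;\tau)$. If $\ell_t(f_t;\tau)=1$, then $\sum_{j<\sigma_t}|\Delta_j|<1$, so $|r-M^t_{\sigma_t}|\le2$. In both cases,
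\[
|r-M^t_{\sigma_t}|+\mathbf 1\{\sigma_t<H\}\le3\,\ell_t(f_t;\tau).
\]
Hence $\bar{\mathcal E}\le9\sum_t\E_{\hat\pi_t}[\ell_t(f_t;\tau)]$.

Given the earlier rounds, the loss $\ell_t$ is fixed and $\mathcal D_t$ is an i.i.d.\ sample. Lemma~\ref{lem:erm} and a union bound over $t$ show that, with probability at least $1-\delta$,
\[
\bar{\mathcal E}\le27\,T\eps_{\rm app}+\frac{36\,T\Lambda}{m}.
\]
Under Assumption~\ref{as:1}, we have $\eps_{\rm app}=0$ by \eqref{eq:bellman}.

\textbf{Combining the bounds.} Put $\gamma=3\cdot2^{-k}+72T\Lambda/m+54T\eps_{\rm app}$. On the event above, $2\bar{\mathcal E}+3\cdot2^{-k}\le\gamma$. By \eqref{eq:decomp}, \eqref{eq:com} and $C_\pi\ge1$,
\[
J(\pi)-J(\hat\pi_T)\le b_T+C_\pi\gamma\qquad\text{and}\qquad J(\pi)-J(\hat\pi_T)\le b_T+\gamma+\sqrt{\bar C_\pi\gamma}.
\]
If $\gamma\le1$, then $\gamma\le\sqrt{\bar C_\pi\gamma}$ and \eqref{eq:main} follows. If $\gamma>1$, then \eqref{eq:main} is trivial. The event does not depend on $\pi$. \qed

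\subsection{Proof of Theorem~\ref{thm:mc}}

Take $\sigma_t=H$. Fix a round $t$, and put $q=f_t-Q^{\hat\pi_t}$. By \eqref{eq:bellman} and linearity,
\[
M^t_H-r=\bar q(s_1)+\sum_{h=1}^H\big(q(s_h,a_h)-\bar q(s_h)\big).
\]
The terms on the right are orthogonal under $\hat\pi_t$, so
\[
\E_{\hat\pi_t}[(M^t_H-r)^2]=\E_{\hat\pi_t}[\bar q(s_1)^2]+\sum_{h=1}^H\E_{\hat\pi_t}\big[q(s_h,a_h)^2-\bar q(s_h)^2\big]\le\sum_{h=1}^H\E_{\hat\pi_t}[q(s_h,a_h)^2].
\]
By Lemma~\ref{lem:ls} and a union bound, with probability at least $1-\delta$ this is at most $\rho:=16H\Lambda/m$ in every round. Since $(z-\xi)_+\le z^2/(4\xi)$, on this event $\bar{\mathcal E}\le3T\rho/(4\xi)$ for every $\xi>0$. For any $\pi$ with $C_\pi<\infty$, \eqref{eq:decomp} and \eqref{eq:com} give
\[
J(\pi)-J(\hat\pi_T)\le b_T+3C_\pi2^{-k}+2T\xi+\frac{3C_\pi T\rho}{2\xi}.
\]
With $\xi=\frac12\sqrt{3C_\pi\rho}$, the last two terms sum to $2T\sqrt{3C_\pi\rho}\le14\,T\sqrt{C_\pi H\Lambda/m}$. \qed

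\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Capped martingales]\label{lem:mart}
Let $(X_h)_{h=0}^H$ and $(Y_h)_{h=0}^H$ be martingales on a finite filtered probability space, with $X_0=Y_0=0$. Suppose that $Y_h=\clip_{[-1,1]}(X_h-c_h)$ for $h\ge1$, where $c_h$ is determined at time $h-1$. Put $Z_h=X_h-Y_h$. Then every stopping time $\sigma\le H$ satisfies
\[
\E[Y_\sigma Z_\sigma]\ge\E\big[(1-|Y_\sigma|)\,|Z_\sigma|\big].
\]
In particular, $\E[Y_\sigma X_\sigma]=\E[Y_\sigma^2]+\E[Y_\sigma Z_\sigma]\ge0$.
\end{lemma}

\begin{proof}
Fix $h\ge1$, and write $\E'$ for the conditional expectation at time $h-1$. Let $o=X_h-c_h-Y_h$ be the part removed by clipping, so that $Z_h=c_h+o$. We have $o>0$ only if $Y_h=1$, and $o<0$ only if $Y_h=-1$. Since $Y$ and $Z$ are martingales and $c_h$ is known at time $h-1$,
\begin{equation}\label{eq:m1}
\E'[Y_hZ_h]-Y_{h-1}Z_{h-1}=\E'[(Y_h-Y_{h-1})Z_h]=\E'[(Y_h-Y_{h-1})\,o]\ge(1-|Y_{h-1}|)\,\E'|o| .
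\end{equation}
If $|Y_h|<1$ then $o=0$, so $(1-|Y_h|)|Z_h|=(1-|Y_h|)|c_h|$ always. Moreover, $c_h=Z_{h-1}-\E'[o]$, and $\E'|Y_h|\ge|Y_{h-1}|$ by Jensen's inequality. Hence
\begin{equation}\label{eq:m2}
\E'\big[(1-|Y_h|)|Z_h|\big]\le(1-|Y_{h-1}|)\,|c_h|\le(1-|Y_{h-1}|)\big(|Z_{h-1}|+\E'|o|\big).
\end{equation}
Subtracting \eqref{eq:m2} from \eqref{eq:m1} shows that $Y_hZ_h-(1-|Y_h|)|Z_h|$ is a submartingale. It starts at $0$, so optional stopping gives the claim.
\end{proof}

For the next two lemmas, fix a prompt and a round $t$, and drop the index $t$ from $M^t$, $W^t$ and $\sigma_t$. By \eqref{eq:w} and \eqref{eq:MW}, Lemma~\ref{lem:mart} applies under $\Prob_t$ to
\begin{equation}\label{eq:XY}
X_h=\frac{M_h-M_0}{\beta_t},\qquad Y_h=W_h-1,\qquad c_h=X_{h-1}+1+\frac{\nu(s_h)-\bar f_t(s_h)}{\beta_t},
\end{equation}
where $\nu(s_h)$ is the threshold chosen at $s_h$.

\begin{lemma}[One reweighting step]\label{lem:step}
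Suppose that $M_0\le\vartheta$ and $\E_t[\psi_{b_t}(M_\sigma-\vartheta)]\ge0$. Then
\[
\E_t[W_\sigma\,\psi_{b_{t+1}}(M_\sigma-\vartheta)]\ge\E_t[\psi_{b_t}(M_\sigma-\vartheta)]-\frac{b_t2^{-k}}{32(k+1)} .
\]
\end{lemma}

\begin{proof}
Since $\psi_{\beta b}(\beta u)=\beta\psi_b(u)$, we may divide by $\beta_t$. Put $b=1/8$ and $b'=be^{-1/(33k)}$, and write $\psi=\psi_b$ and $\E=\E_t$. Let $X,Y,Z$ denote the values at time $\sigma$ of the martingales given by \eqref{eq:XY}, with $Z=X-Y$. All three have mean zero. Set
\[
g=\frac{\vartheta-M_0}{\beta_t},\qquad u=X-g,\qquad v=Y-g,
\]
so that $u-v=Z$. The hypotheses say that $g\ge0$ and $\E[\psi(u)]\ge0$. Since $\psi(u)\le u+b$, they also give $g\le b$. We must show that
\begin{equation}\label{eq:goal}
\E[(1+Y)\psi_{b'}(u)]\ge\E[\psi(u)]-\lambda,\qquad \lambda:=\frac{b\,2^{-k}}{32(k+1)} .
\end{equation}

\emph{Step 1: the cost of replacing $b$ by $b'$.} Define
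\[
\zeta(u)=\int_0^{\min\{u_-,\,b\}}(z/b)^k\,dz .
\]
This function is $1$-Lipschitz and satisfies $0\le\zeta\le\min\{b,|\psi|\}$. The integrands defining $\psi_b$ and $\psi_{b'}$ in \eqref{eq:psi} agree for $z\ge b$. For $z\le b$ they differ by at most $((b/b')^k-1)(z/b)^k$, and $(b/b')^k=e^{1/33}\le33/32$. Thus $\psi_{b'}\ge\psi-\zeta/32$.

We have $0\le1+Y\le2$ and $1+Y=1+g+v$, and also $g\,\E[\psi(u)]\ge0$. Therefore
\begin{equation}\label{eq:s1}
\E[(1+Y)\psi_{b'}(u)]\ge\E[\psi(u)]+\E[v\psi(u)]-\tfrac1{16}\E[\zeta(u)].
\end{equation}

\emph{Step 2: the gain from reweighting.} The function $\kappa(z)=\psi(z)-z$ has derivative in $[-1,0]$ almost everywhere and takes values in $[0,b]$. So $|\kappa(u)-\kappa(v)|\le\min\{b,|Z|\}$. Also $\psi(u)=\psi(v)+Z+\kappa(u)-\kappa(v)$ and $\E[vZ]=\E[YZ]$. Lemma~\ref{lem:mart} now gives
\begin{equation}\label{eq:s2}
\E[v\psi(u)]\ge\E[\Gamma],\qquad \Gamma:=v\psi(v)+(1-|Y|)|Z|-|v|\min\{b,|Z|\}.
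\end{equation}

\emph{Step 3: the gain covers the cost.} We show pointwise that
\begin{equation}\label{eq:s3}
\Gamma\ge\tfrac1{16}\zeta(u)-\lambda .
\end{equation}
Suppose first that $|v|>3b$. Then $v\psi(v)\ge|v|(|v|-b)$, so
\[
\Gamma\ge|v|(|v|-2b)\ge3b^2\ge\tfrac1{16}b\ge\tfrac1{16}\zeta(u).
\]
Suppose next that $|v|\le3b$. Then $|Y|\le4b$, so $1-|Y|-|v|\ge1-7b=1/8$. Hence $\Gamma\ge v\psi(v)+|Z|/8$. Since $\zeta(u)\le\zeta(v)+|Z|$, it is enough to check that $v\psi(v)\ge\zeta(v)/16-\lambda$.
\begin{itemize}
\item If $v\le-b/2=-1/16$, then $v\psi(v)=|v|\,|\psi(v)|\ge\zeta(v)/16$.
\item If $v>-b/2$, then $\zeta(v)\le b\,2^{-k-1}/(k+1)=16\lambda$, while $v\psi(v)\ge0$.
\end{itemize}
This proves \eqref{eq:s3}. Together, \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} give \eqref{eq:goal}.
\end{proof}

\begin{lemma}[From estimated to true rewards]\label{lem:transfer}
Let $\Phi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz, and let $e_t$ be as in \eqref{eq:err}. Then:
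\begin{enumerate}
\item[(a)] $\E_t[\Phi(M_\sigma+\xi)]\ge\E_t[\Phi(r)]-e_t$;
\item[(b)] $\E_{t+1}[\Phi(r+\xi)]\ge\E_t[W_\sigma\Phi(M_\sigma)]-2e_t$;
\item[(c)] $V_{t+1}\ge M_0-\xi-2e_t\ge V_t-2\xi-3e_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all real $z,z'$,
\begin{equation}\label{eq:lip}
\Phi(z+\xi)\ge\Phi(z')-(|z-z'|-\xi)_+ .
\end{equation}
Taking $z=M_\sigma$ and $z'=r$ proves (a).

For (b), equation \eqref{eq:density} gives $\E_{t+1}[\Phi(r+\xi)]=\E_t[W_H\Phi(r+\xi)]$. The difference $W_H-W_\sigma$ has mean zero, is bounded by $2$ in absolute value, and vanishes when $\sigma=H$. Since $|r-\frac12|\le\frac12$,
\[
\E_t[(W_H-W_\sigma)\Phi(r+\xi)]=\E_t\big[(W_H-W_\sigma)\big(\Phi(r+\xi)-\Phi(\tfrac12+\xi)\big)\big]\ge-\Prob_t(\sigma<H).
\]
By \eqref{eq:lip} and $0\le W_\sigma\le2$, we also have $W_\sigma\Phi(r+\xi)\ge W_\sigma\Phi(M_\sigma)-2(|r-M_\sigma|-\xi)_+$. These two bounds prove (b).

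For (c), take $\Phi(z)=z$. Lemma~\ref{lem:mart} gives $\E_t[W_\sigma M_\sigma]=M_0+\beta_t\E_t[Y_\sigma X_\sigma]\ge M_0$, so (b) yields the first inequality. Since $\E_t[M_\sigma]=M_0$, part (a) yields the second.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

Both lemmas are standard. We include proofs to fix the constants. Recall that $e^{-\Lambda}=\delta/(2T|\F|)$.

\begin{lemma}[Bounded losses]\label{lem:erm}
Let $\ell(f;\tau)\in[0,1]$ and $L(f)=\E[\ell(f;\tau)]$. Let $\hat f$ minimize over $\F$ the average $\hat L$ of the loss on $m$ i.i.d.\ samples. With probability at least $1-\delta/T$,
\[
L(\hat f)\le3\min_{f\in\F}L(f)+\frac{4\Lambda}{m}.
\]
\end{lemma}

\begin{proof}
For $z\in[0,1]$, convexity gives $e^{-z}\le1-(1-e^{-1})z$ and $e^z\le1+(e-1)z$. Hence
\[
\E\big[e^{-m\hat L(f)}\big]\le e^{-m(1-e^{-1})L(f)},\qquad \E\big[e^{m\hat L(f)}\big]\le e^{m(e-1)L(f)} .
\]
Let $f^\circ$ minimize $L$. Apply Markov's inequality to the first bound for every $f\in\F$, and to the second for $f^\circ$. Except with probability $(|\F|+1)e^{-\Lambda}\le\delta/T$,
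\[
(1-e^{-1})L(\hat f)\le\hat L(\hat f)+\frac\Lambda m\le\hat L(f^\circ)+\frac\Lambda m\le(e-1)L(f^\circ)+\frac{2\Lambda}m .
\]
Dividing by $1-e^{-1}$ gives the claim.
\end{proof}

\begin{lemma}[Monte Carlo least squares]\label{lem:ls}
Let $\F$ take values in $[0,1]$ and contain $Q=Q^\pi$. Let $\hat f$ solve \eqref{eq:mc} on $m$ i.i.d.\ trajectories from $\pi$. With probability at least $1-\delta/T$,
\[
\mathcal R(\hat f)\le\frac{16H\Lambda}{m},\qquad\text{where}\quad \mathcal R(f):=\sum_{h=1}^H\E_\pi\big[(f-Q)(s_h,a_h)^2\big].
\]
\end{lemma}

\begin{proof}
Fix $f$, and let $U(\tau)=\sum_h\big[(f(s_h,a_h)-r)^2-(Q(s_h,a_h)-r)^2\big]$. Then $|U|\le H$. Since $\E_\pi[r\mid s_h,a_h]=Q(s_h,a_h)$, we have $\E[U]=\mathcal R(f)$. Each summand is at most $2|(f-Q)(s_h,a_h)|$ in absolute value, so $\E[U^2]\le4H\mathcal R(f)$ by Cauchy--Schwarz. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\E\big[e^{-U/(8H)}\big]\le1-\frac{\mathcal R(f)}{16H}.
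\]
Thus the probability that $f$ has empirical loss no larger than that of $Q$ is at most $e^{-m\mathcal R(f)/(16H)}$. A union bound over all $f$ with $\mathcal R(f)>16H\Lambda/m$ completes the proof.
\end{proof}

\end{document}
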